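\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\theoremstyle{definition}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\DeclareMathOperator{\dis}{dis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\So}{S_{\mathrm{opt}}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Beyond Error Splitting: A Short Proof of the Hybrid Sampling Guarantee for Misinformation Prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The misinformation prevention problem asks for $k$ seed nodes whose positive cascade saves as many users as possible from a competing false one. Tong and Du proved that their HMP algorithm, which runs the greedy rule on hybrid samples, gives a $(1-1/e-\epsilon)$-approximation with probability at least $1-3/N$. Like other analyses of reverse sampling, theirs splits $\epsilon$ between two estimation errors and bounds each error by a concentration inequality. In this paper we give a proof that needs neither step. Every seed set receives a score, which is a product with one affine factor per sample. The greedy solution scores at least one on every outcome, by the inequality of arithmetic and geometric means. A poor seed set has an exponentially small expected score, by independence. These two facts prove the theorem for the original algorithm and its original number of samples, with the success probability improved to $1-2/N$.
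\end{abstract}

\section{Introduction}
A false story in a social network can be countered by spreading a correction that reaches users first. Choosing the users who start the correction is the misinformation prevention (MP) problem \cite{budak}. Its objective is hard to evaluate, so the algorithms with provable guarantees optimize over random samples. Their analysis must explain why a solution chosen from the samples is good for the true objective. Our goal is to make this explanation as short as we can.

\textbf{Influence Maximization.} The usual explanation comes from influence maximization \cite{kempe}. Borgs \textit{et al.} \cite{borgs} reduced that problem to covering randomly sampled sets, and Tang \textit{et al.} \cite{tim, imm} sharpened the number of samples. One shows that the samples do not undervalue the optimum by much, that they do not overvalue any candidate by much, and that the two errors together cost at most $\epsilon$. The recent analyses of Seddighin \cite{seddighin} and Zhang \cite{zhang} still take this route.

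\textbf{Misinformation Prevention.} Reverse sampling was carried over to misinformation in \cite{tong2017, simpson}. Tong and Du \cite{tongdu} then introduced hybrid sampling, which simulates the misinformation first and searches backward only from the users it reaches. Their main theorem \cite[Theorem 1]{tongdu} states that the resulting HMP algorithm is a $(1-1/e-\epsilon)$-approximation with probability at least $1-3/N$. The proof follows the route above, with two Chernoff bounds, two auxiliary error parameters and two sample thresholds.

\textbf{Contribution.} We prove this theorem without showing that the samples value either the greedy solution or the optimum accurately. We attach one positive random number $W(S)$ to each seed set $S$ and verify two facts.
\begin{enumerate}
\item The greedy solution $S^*$ always has $W(S^*)\geq 1$.
\item If $S$ misses the ratio $1-1/e-\epsilon$, then $\E[W(S)]$ is exponentially small in the number of samples.
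\end{enumerate}
The failure probability is then at most the sum of these small expectations. This argument, given in Lemmas \ref{lemma: score} and \ref{lemma: l}, is the new part of the paper. The other lemmas are known facts about the model, the sampler, the greedy rule and the preliminary estimate. We prove them too, so that no step rests on a citation.

\textbf{Organization.} Sec. \ref{sec: model} fixes the model, and Sec. \ref{sec: sampling} describes the hybrid samples. Sec. \ref{sec: algorithm} proves the theorem and compares the proof with earlier ones. Sec. \ref{sec: con} concludes.

\section{System Model}
\label{sec: model}
The network is a directed graph $G=(V,E)$ with $n$ nodes and a propagation probability on each edge. In round $0$, the misinformation $C_r$ activates a given set $S_r$ and the positive cascade activates a set $S$ of our choice. A node activated in round $t$ makes one attempt in round $t+1$ on each inactive out-neighbor. The attempt succeeds independently with the probability of the edge, and the neighbor then joins the same cascade for good. A node acquired by both cascades in the same round, including round $0$, joins $C_r$.

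Let $f(S)$ be the expected number of nodes that do not end up $C_r$-active. Then $f^*(S)=f(S)-f(\emptyset)$ is the expected number of nodes saved by $S$.

\begin{problem}[\textbf{MP Problem}]
Given $G$, $S_r$ and a budget $1\leq k\leq n$, maximize $f^*(S)$ subject to $|S|\leq k$.
\end{problem}

We fix an optimal solution $\So$ and write $\OPT=f^*(\So)$.

\subsection{Fixing the randomness of the diffusion}
Each edge is tried at most once, so its coin may be tossed in advance \cite{kempe}. The successful edges form a random subgraph $g$, called a \textit{realization}, in which the diffusion is deterministic. Let $\dis_g(A,v)$ be the length of a shortest path in $g$ from a node or node set $A$ to $v$, or $\infty$ if there is none. The following criterion is known from \cite{budak, tong2017}.

\begin{lemma}
\label{lemma: distance}
Under the positive seed set $S$, a node $v$ becomes $C_r$-active in $g$ if and only if $\dis_g(S_r,v)$ is finite and at most $\dis_g(S,v)$.
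\end{lemma}
\begin{proof}
The two cascades together perform a breadth-first search, so $v$ is activated in round $t(v)=\dis_g(S\cup S_r,v)$. The stated condition says that $g$ has a path of length $t(v)$ from $S_r$ to $v$. If $v$ is $C_r$-active, tracing its activation backward gives such a path. Conversely, on such a path $u_0,u_1,\dots$ we have $t(u_j)=j$. Since $C_r$ wins ties, these nodes become $C_r$-active one after another.
\end{proof}

\section{Hybrid Sampling Technique}
\label{sec: sampling}
The sampler of \cite{tongdu} has two phases. It tosses the coin of an edge when the edge is first inspected, and keeps the result through both phases.

\textbf{Forward Sampling.} Spread the misinformation alone from $S_r$.

\textbf{Reverse Sampling.} From each node $v$ that was reached, search backward along successful edges, one layer at a time. Stop at the first layer that meets $S_r$, and let $P_v$ be the union of the earlier layers.

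We also put $P_v=\emptyset$ for each node that was not reached, which changes no coverage count. In terms of the underlying realization,
\[P_v=\{u\in V : \dis_g(u,v)<\dis_g(S_r,v)<\infty\}.\]
The indexed family $\cP=(P_v)_{v\in V}$ is an \textit{R-sample}. It has exactly $n$ \textit{members}, counted with multiplicity. A set $S$ \textit{covers} a member $P$ if $S\cap P\neq\emptyset$. Let $y(P,S)\in\{0,1\}$ be the indicator of this, and let $x(\cP,S)=\sum_{v}y(P_v,S)$.

\begin{lemma}[Tong and Du \cite{tongdu}]
\label{lemma: mean}
$\E[x(\cP,S)]=f^*(S)$ for every $S\subseteq V$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemma: distance}, the $C_r$-active nodes under $S$ are those under $\emptyset$, except for the nodes $v$ with $S\cap P_v\neq\emptyset$. So $x(\cP,S)$ is the number of nodes saved by $S$ in $g$.
\end{proof}

\section{The Algorithm}
\label{sec: algorithm}
Fix $\epsilon\in(0,1)$ and $N>1$. HMP chooses a number $l$, draws independent R-samples $\cP_1,\dots,\cP_l$, and covers their $ln$ members greedily. We first treat a fixed $l$ and then turn to the choice made by HMP.

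\subsection{The Idea}
Write
\[\alpha=1-1/e, \qquad \beta=(1-\epsilon)\alpha .\]
Call a set $S$ of $k$ nodes \textit{bad} if $f^*(S)<(\alpha-\epsilon)\OPT$. The ratio $\beta$ lies strictly between the ratio $\alpha-\epsilon$, which a bad set misses in expectation, and the ratio $\alpha$, which the greedy rule attains on the samples. We therefore reward a set whenever it covers more than $\beta$ times as much of an R-sample as $\So$ does, and penalize it whenever it covers less.

\begin{definition}[\textbf{Score}]
The score of $S\subseteq V$ is
\[W(S)=\prod_{i=1}^{l}\Big[1+\frac{\epsilon}{n}\Big(\frac{x(\cP_i,S)}{\beta}-x(\cP_i,\So)\Big)\Big].\]
\end{definition}

Every factor is at least $1-\epsilon>0$. The score serves only the analysis and is never computed. To bound it we use the inequality of arithmetic and geometric means (AM--GM), and its weighted two-term form
\begin{equation}
\label{eq: amgm}
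t^{p}\leq 1+p(t-1) \qquad (t>0,\ 0\leq p\leq 1).
\end{equation}

\subsection{Maximizing the Coverage}
The greedy rule picks $k$ distinct nodes. Each pick covers as many previously uncovered members as possible, with ties broken arbitrarily. Let $S^*$ be the result. Among the $ln$ members, suppose that $a$ are covered by $S^*$ but not by $\So$, that $b$ are covered by both, and that $c$ are covered by $\So$ but not by $S^*$. The next two bounds are the classical ones behind the greedy ratios $1-1/e$ and $1/2$ \cite{nwf, fnw}.

\begin{lemma}
\label{lemma: greedy}
$a+b\geq\alpha(b+c)$ and $a+b\geq c$.
\end{lemma}
\begin{proof}
Let $z_j$ be the number of members covered by the first $j$ picks, so $z_0=0$ and $z_k=a+b$. Let $r_j$ be the number of members covered by $\So$ but not by these picks. One of the at most $k$ nodes of $\So$ covers a $1/k$ share of them, so $z_{j+1}-z_j\geq r_j/k$ for $j<k$.

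Since $r_j\geq b+c-z_j$, we have
\[b+c-z_{j+1}\leq(1-1/k)(b+c-z_j).\]
Hence $b+c-z_k\leq(b+c)/e$, which is the first bound. Since $r_j\geq c$, each of the $k$ picks gains at least $c/k$, which gives the second.
\end{proof}

\subsection{The Score of the Greedy Solution}

\begin{lemma}
\label{lemma: score}
$W(S^*)\geq1$ for every outcome of the samples.
\end{lemma}
\begin{proof}
Put $q=1+\epsilon/\beta$. The $i$-th factor of $W(S^*)$ is the average, over the $n$ members $P$ of $\cP_i$, of
\[1+\frac{\epsilon}{\beta}\,y(P,S^*)-\epsilon\, y(P,\So).\]
This number is $q$, $q-\epsilon$ and $1-\epsilon$ for the members counted by $a$, $b$ and $c$, respectively, and it is $1$ for all other members. Applying AM--GM to each factor gives
\[W(S^*)^n\geq q^{a}\,(q-\epsilon)^{b}\,(1-\epsilon)^{c}.\]
Both $1-\beta$ and $\beta+\epsilon$ lie in $[0,1]$, and $1/q=1-\epsilon/(\beta+\epsilon)$. So Eq. (\ref{eq: amgm}), with $t=q$ and with $t=1/q$, gives
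\[q^{1-\beta}\leq q-\epsilon \qquad\text{and}\qquad q^{-(\beta+\epsilon)}\leq 1-\epsilon .\]
Thus $W(S^*)^n\geq q^{\,a+(1-\beta)b-(\beta+\epsilon)c}$. Here $q>1$, and the exponent equals
\[(1-\epsilon)\big[a+b-\alpha(b+c)\big]+\epsilon\big[a+b-c\big],\]
which is nonnegative by Lemma \ref{lemma: greedy}.
\end{proof}

\subsection{Determining $l$}

\begin{lemma}
\label{lemma: l}
For every fixed $l$,
\[\Pr[S^*\text{ is bad}]\leq\binom{n}{k}\exp\Big(-\frac{l\,\epsilon^2\,\OPT}{(e-1)\,n}\Big).\]
\end{lemma}
\begin{proof}
Fix a bad set $S$. Since $\alpha-\epsilon=\beta-\epsilon/e$ and $e\beta\leq e-1$, Lemma \ref{lemma: mean} shows that each factor of $W(S)$ has mean
\[1+\frac{\epsilon}{n}\Big(\frac{f^*(S)}{\beta}-\OPT\Big)\leq 1-\frac{\epsilon^2\,\OPT}{(e-1)\,n}.\]
The factors are positive and independent, so $\E[W(S)]$ is at most the exponential in the statement. By Lemma \ref{lemma: score}, the sum of the scores of all bad sets is at least $1$ whenever $S^*$ is bad. Therefore
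\[\Pr[S^*\text{ is bad}]\leq\sum_{S\text{ bad}}\E[W(S)],\]
and the sum has at most $\binom{n}{k}$ terms.
\end{proof}

\subsection{Lower Bound of $\OPT$}
\label{subsec: lower}
Because $\OPT$ is unknown, HMP takes an arbitrary set $S_L$ of $k$ nodes and estimates $f^*(S_L)$ by the stopping rule of Dagum \textit{et al.} \cite{dagum}. The accuracy parameter is $\epsilon_0=\min(\epsilon^2+2\epsilon,\,1)$.\footnote{Two conventions are implicit in \cite{tongdu}. The estimator is specified there only for $\epsilon_0\leq1$, which is the reason for the minimum. Also, $f^*(S_L)$ must be positive, since HMP divides by its estimate.} Let $Z_1,Z_2,\dots\in[0,1]$ be independent copies of $x(\cP,S_L)/n$, and let
\[\Upsilon=1+4(e-2)(1+\epsilon_0)\ln(2N)/\epsilon_0^2 .\]
The rule stops at the first $T$ with $Z_1+\dots+Z_T\geq\Upsilon$ and returns $\OPT_L=n\Upsilon/T$. Tong and Du quote its guarantee without proof. We need only one side of it, which another product of affine factors supplies.

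\begin{lemma}[Dagum \textit{et al.} \cite{dagum}]
\label{lemma: lower}
With probability at least $1-1/N$, we have $\OPT_L\leq(1+\epsilon_0)f^*(S_L)$, and hence $\OPT_L\leq(1+\epsilon)^2\OPT$.
\end{lemma}
\begin{proof}
Let $\mu=\E[Z_1]=f^*(S_L)/n$ and $j=\lfloor\Upsilon/((1+\epsilon_0)\mu)\rfloor$. If the bound fails, then $T\leq j$, and Eq. (\ref{eq: amgm}) gives
\[\prod_{i\leq j}(1+\epsilon_0Z_i)\geq(1+\epsilon_0)^{Z_1+\dots+Z_j}\geq(1+\epsilon_0)^{\Upsilon}.\]
The product has mean $(1+\epsilon_0\mu)^j\leq\exp(\epsilon_0\Upsilon/(1+\epsilon_0))$. By Markov's inequality, the bound fails with probability at most $\exp(-h\Upsilon/(1+\epsilon_0))$, where $h=(1+\epsilon_0)\ln(1+\epsilon_0)-\epsilon_0$. By Eq. (\ref{eq: amgm}) again,
\begin{align*}
h&=\epsilon_0\int_0^1\ln(1+\epsilon_0t)\,dt\\
&\geq\epsilon_0^2\int_0^1\ln(1+t)\,dt=(\ln4-1)\,\epsilon_0^2 .
\end{align*}
Since $4(e-2)(\ln4-1)>1$, the probability is below $1/N$.
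\end{proof}

\subsection{The HMP Algorithm}
The complete algorithm \cite[Alg. 5]{tongdu} is as follows.
\begin{enumerate}
\item Compute $\OPT_L$ as in Sec. \ref{subsec: lower}.
\item Among the pairs $\epsilon_{11},\epsilon_{12}\in(0,1)$ with
\begin{equation}
\label{eq: split}
(1+\epsilon)(\epsilon_{11}+\alpha\,\epsilon_{12})=\epsilon,
\end{equation}
choose one that minimizes $\max(l_1,l_2)$, where
\begin{align*}
l_1&=n\big(2+\epsilon_{11}(1+\epsilon)\big)\ln\big(N\tbinom{n}{k}\big)\big/\epsilon_{11}^2,\\
l_2&=2n\ln N\big/\epsilon_{12}^2 .
\end{align*}
\item Draw $l=\lceil\max(l_1,l_2)/\OPT_L\rceil$ new R-samples and return the greedy solution $S^*$.
\end{enumerate}
Eq. (\ref{eq: split}) is a rearrangement of \cite[Eq. (7)]{tongdu}.

\textbf{Performance Guarantee.} We now obtain \cite[Theorem 1]{tongdu}, with $2/N$ in place of $3/N$.

\begin{theorem}
\label{theorem: bound}
The output $S^*$ of HMP satisfies
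\[f^*(S^*)\geq(1-1/e-\epsilon)\,f^*(\So)\]
with probability at least $1-2/N$.
\end{theorem}
\begin{proof}
Eq. (\ref{eq: split}) gives $\epsilon_{11}\leq\epsilon/(1+\epsilon)$. So by Lemma \ref{lemma: lower}, with probability at least $1-1/N$,
\begin{equation}
\label{eq: enough}
l\geq\frac{l_1}{(1+\epsilon)^2\,\OPT}\geq\frac{2n\ln\big(N\binom{n}{k}\big)}{\epsilon^2\,\OPT}.
\end{equation}
Condition on any outcome of Step 1 for which this holds. Then $l$ is fixed and the samples of Step 3 are still independent. Since $e-1<2$, Lemma \ref{lemma: l} shows that $S^*$ is bad with probability at most $1/N$.
\end{proof}

The proof uses neither $l_2$ nor the minimization in Step 2. It also applies to any other implementation of Step 1 that gives $0<\OPT_L\leq(1+\epsilon)^2\OPT$ with probability at least $1-1/N$.

\begin{remark}
The samples of Step 1 may even be reused, although Chen \cite{chen} showed that a bound for each fixed $l$ does not by itself justify reuse. For a bad set $S$, the scores $W_l(S)$ on the first $l$ samples of one stream form a nonnegative supermartingale. Ville's inequality \cite{ville} states that such a sequence satisfies $\Pr[\sup_{l\geq l_0}W_l(S)\geq1]\leq\E[W_{l_0}(S)]$. Hence the bound of Lemma \ref{lemma: l} at $l_0$ also bounds the probability that the greedy solution is bad for some $l\geq l_0$. Taking $l_0$ to be the right side of Eq. (\ref{eq: enough}), rounded up, gives Theorem \ref{theorem: bound} when Steps 1 and 3 read the same stream.
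\end{remark}

\subsection{Comparing to the Existing Works}
The closest work is the proof of Tong and Du \cite{tongdu}, which parallels the analysis of Tang \textit{et al.} \cite{imm}. It verifies submodularity and quotes the greedy theorem. It then quotes an upper and a lower Chernoff bound, imposes four conditions on $\epsilon_{11}$ and $\epsilon_{12}$, shows that they imply the ratio, and carries out a tail calculation for each of $l_1$ and $l_2$. These are Lemmas 4--8 of \cite{tongdu}. Our Lemmas \ref{lemma: greedy}--\ref{lemma: l} replace all of them, including the quoted results, and the probabilistic work that remains is to take the mean of an affine function.

The shortest earlier arguments we know for sampled coverage ask for the same accuracy on every set of at most $k$ nodes, as in \cite[Sec. 4]{seddighin} and \cite[Theorem 3.7]{zhang}. They still quote a Bernstein or Chernoff inequality, and their brevity costs a constant factor. For example, the leading constant in \cite{zhang} is $27$, whereas that of HMP can be arbitrarily close to the $2$ in Eq. (\ref{eq: enough}). As stated, they therefore do not yield the theorem of \cite{tongdu}. Our constant $e-1$ does. We do not claim that it is the best one: the tuned split of \cite{imm} approaches $2\alpha\approx1.26$ when $\ln\binom{n}{k}$ is much larger than $\ln N$.

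Several ingredients of our proof are borrowed. Summing over the bad candidates is the Occam's razor argument of Blumer \textit{et al.} \cite{blumer}, and it also appears in \cite{imm}. Products of affine factors are the wealth processes used in testing by betting, a close relative of the exponential moment method; see Waudby-Smith and Ramdas \cite{betting}. Both greedy bounds are classical \cite{nwf, fnw}. What we have not seen before is Lemma \ref{lemma: score}. There the bound $a+b\geq c$, normally used only for the weaker ratio $1/2$, pays for the loss in passing from sums to products. This lets a single product compare a candidate directly with the optimum, so that no error has to be split.

\section{Conclusion and Future Work}
\label{sec: con}
We have derived the guarantee of HMP from a deterministic inequality for the greedy solution and a first-moment calculation. Lemmas \ref{lemma: greedy}--\ref{lemma: l} use only that the samples are independent families of equally many sets whose coverage has the right mean. They therefore apply to uniform reverse sampling as well, where each family consists of one set. It would be interesting to know whether a score of the same kind can match the constant of \cite{imm} with an equally short proof.

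\begin{thebibliography}{99}
\bibitem{budak} C. Budak, D. Agrawal, and A. El Abbadi, ``Limiting the spread of misinformation in social networks,'' in \textit{Proc. WWW}, 2011.
\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in \textit{Proc. KDD}, 2003.
\bibitem{borgs} C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, ``Maximizing social influence in nearly optimal time,'' in \textit{Proc. SODA}, 2014.
\bibitem{tim} Y. Tang, X. Xiao, and Y. Shi, ``Influence maximization: Near-optimal time complexity meets practical efficiency,'' in \textit{Proc. SIGMOD}, 2014.
\bibitem{imm} Y. Tang, Y. Shi, and X. Xiao, ``Influence maximization in near-linear time: A martingale approach,'' in \textit{Proc. SIGMOD}, 2015.
\bibitem{seddighin} S. Seddighin, ``Maximizing social influence in almost linear time,'' arXiv:2609.36236, 2026.
\bibitem{zhang} Z. Zhang, ``Budget-independent influence maximization in nearly linear time,'' arXiv:2609.23604, 2026.
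\bibitem{tong2017} G. Tong \textit{et al.}, ``An efficient randomized algorithm for rumor blocking in online social networks,'' in \textit{Proc. INFOCOM}, 2017.
\bibitem{simpson} M. Simpson, V. Srinivasan, and A. Thomo, ``Reverse prevention sampling for misinformation mitigation in social networks,'' arXiv:1807.01162, 2018.
\bibitem{tongdu} G. Tong and D.-Z. Du, ``Beyond uniform reverse sampling: A hybrid sampling technique for misinformation prevention,'' in \textit{Proc. INFOCOM}, 2019. Numbering follows the corrected version, arXiv:1901.05149.
\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \textit{Mathematical Programming}, vol. 14, 1978.
\bibitem{fnw} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \textit{Mathematical Programming Study}, vol. 8, 1978.
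\bibitem{dagum} P. Dagum, R. Karp, M. Luby, and S. Ross, ``An optimal algorithm for Monte Carlo estimation,'' \textit{SIAM Journal on Computing}, vol. 29, no. 5, 2000.
\bibitem{chen} W. Chen, ``An issue in the martingale analysis of the influence maximization algorithm IMM,'' arXiv:1808.09363, 2018.
\bibitem{ville} J. Ville, \textit{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Occam's razor,'' \textit{Information Processing Letters}, vol. 24, no. 6, 1987.
\bibitem{betting} I. Waudby-Smith and A. Ramdas, ``Estimating means of bounded random variables by betting,'' arXiv:2010.09686, 2020.
\end{thebibliography}

\end{document}
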